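# Constant Approximation Algorithms for A Priori Vehicle Routing with Balanced Routes, and the Price of Driver Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a priori capacitated vehicle routing, customers are placed on fixed routes of at most $k$ customers, and each day the routes are shortcut to the customers who are active. The known guarantee for this model concerns the expected total length, which ignores how the work is shared among the drivers. We consider $m$ vehicles in an arbitrary metric, with unit demands and customers who are independently active with arbitrary probabilities.

For a single depot we give a deterministic constant approximation for the expected $\ell_q$-norm of the route lengths. One constant works for all $1\le q\le\infty$, so this includes the expected makespan. For arbitrary depots we approximate the expected makespan within $O(1/\varepsilon)$ using routes of at most $(1+\varepsilon)k$ customers, and hence within a constant when there is no capacity.

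We then compare with daily re-optimization, for a single depot and vehicles that may restock, so that $k$ limits each trip and not the whole route. With one driver per customer, the worst-case loss in expected makespan is $\Theta(\log m/\log\log m)$. With two drivers per customer, a single randomized plan loses only a constant factor in expectation, for all symmetric norms at once.

*Keywords:* Vehicle Routing Problem, A Priori Optimization, Driver Consistency, Stochastic Load Balancing, Approximation Algorithms

## 1. Introduction

Many services visit a changing subset of a known set of customers, and want each customer to meet the same driver every time [10, 19]. Home care is a standard example. Fernstrøm and Steiner [8] model this by the *a priori capacitated vehicle routing problem* (CVRP). The $N$ customers are divided in advance into *master routes* of at most $k$ customers. On a given day a random set of customers is *active*, and every driver skips the inactive ones. When all customers are independently active with the same probability, they obtain a constant approximation for the expected total length.

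Fixing the drivers has a cost that total length does not measure. Work cannot be moved between routes, so one driver may have a very long day while the others are idle. This raises two questions. Can we find fixed routes that are nearly optimal for the longest working day (the *makespan*), or for other measures of balance? And how much is lost, compared with planning every day from scratch? We answer both up to constant factors.

*Related work.* A priori routing goes back to Jaillet [16]. For the a priori TSP with independent activations, Shmoys and Talwar [24] give constant approximations, which were improved by Blauth et al. [3]. Gørtz et al. [9] give a constant approximation for the a priori travelling repairman problem. Vehicle routing with stochastic demands and restocking is treated by Gupta et al. [12] and by Zhao and Xiao [25]. All of these objectives are expectations of sums.

For deterministic customers, Even et al. [6] approximate the makespan within a constant, also with several depots. Kaul et al. [17] do so for all symmetric norms simultaneously.

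On a star metric without capacities, our problem is stochastic load balancing with Bernoulli jobs. Kleinberg et al. [18] give a constant approximation for the expected makespan on identical machines. This has been extended to unrelated machines by Gupta et al. [11], to $\ell_q$-norms by Molinaro [22], and, for Bernoulli jobs, to symmetric norms by Ibrahimpur and Swamy [15]. These results use that a load is a sum of independent job sizes, which the length of a route is not. We know of no earlier constant approximation for the expected makespan in a general metric, even with one depot, equal probabilities and no capacity.

Routes with a backup driver are studied computationally by Erera et al. [5], and routes with a bounded number of drivers per customer by Kovacs et al. [19]. The closest theoretical work is by Alemán Espinosa et al. [1]. They show that, for independent jobs on identical machines, reserving two machines per job comes within a constant of the clairvoyant expected makespan.

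*Our results.* Throughout, demands are one, distances form a metric, and customers are independently active with arbitrary known probabilities. All algorithms run in polynomial time. The hidden constants are absolute. They are large, and we have not tried to reduce them.

**Theorem 1.** *For a single depot, $m$ vehicles and routes of at most $k$ customers, there is a deterministic $O(1)$-approximation algorithm for the expected $\ell_q$-norm of the route lengths, for any given $1\le q\le\infty$.*

The model of [8] is the case $q=1$, $m=N$, for which arbitrary probabilities were left open there. Our main interest is large $q$, where rare days decide the cost. For the makespan, the drivers may also start from different places.

**Theorem 2.** *For $m$ vehicles with arbitrary depots and $0<\varepsilon\le1$, there is a deterministic algorithm that finds routes of at most $(1+\varepsilon)k$ customers whose expected makespan is $O(1/\varepsilon)$ times the optimum for capacity $k$.*

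Both theorems hold even against an optimum that fixes only the drivers and reorders every route daily. The next theorem compares with an optimum that fixes nothing. Here $L$ is the vector of our route lengths, and $REOPT_f(A)$ is the best value of the norm $f$ when the active set $A$ is known. As in [12], vehicles may now restock.

**Theorem 3.** *Suppose there is a single depot and each vehicle may make several trips, each serving at most $k$ customers. There is a randomized plan with two drivers per customer such that*
$$E\left[\sup_f \frac{f(L)}{REOPT_f(A)}\right]=O(1)\qquad\text{and}\qquad E[f(L)]=O(1)\cdot E[REOPT_f(A)]\ \text{ for all } f,$$
*where $f$ ranges over the symmetric norms. With one driver per customer, the same holds with $O(\log m/\log\log m)$ in place of $O(1)$.*

Proposition 6.3 shows that the bound for one driver is tight, and that the bound for two drivers fails with several depots.

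All three theorems use one procedure, which cuts the customers into *pieces* whose lengths have small upper tails. In load balancing, each job is replaced by its *effective size*, a scaled logarithm of its moment generating function [18]. This cannot be done customer by customer, since the cost of a customer depends on which of its neighbours are active. Instead we grow a ball around each customer, in the spirit of Mettu and Plaxton [21], and let the customer's probability grow exponentially with the radius. The inflated probabilities describe a bad day. We build a backbone tour for that day and attach the other customers to it, as [24] does for a typical day. A change of measure then bounds the number of pieces by the effective size of the optimal tour.

## 2. Problem Description

We are given a set $V$ of $N$ customers and $m$ vehicles, where vehicle $i$ has a depot $s_i\notin V$. Depots may coincide, and $d$ is a metric on the customers and depots. Customer $v$ belongs to the active set $A$ independently with probability $p_v>0$. All input numbers are rational, and $\log$ has base two. For numbers indexed by customers we write $p(X)=\sum_{v\in X}p_v$, and so on. With a single depot $s$ we write $d_v=d(s,v)$.

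In Theorems 1 and 2 we assume $N\le mk$ and, without loss of generality, $k\le N$. A solution partitions $V$ into $m$ ordered lists of at most $k$ customers. Vehicle $i$ leaves $s_i$, visits the active customers of its list in order, and returns. If this walk has length $L_i$, the cost of the solution is $E\|L\|_q$.

We compare with a lower bound on this cost. For a partition $S_1,\dots,S_m$ of $V$ with $|S_i|\le k$, let $L_i^*$ be the length of a shortest tour from $s_i$ through $A\cap S_i$. Let $OPT$ be the minimum of $E\|L^*\|_q$. From now on, $S_1,\dots,S_m$ denotes a partition attaining it.

Our algorithms take a guess $G$ of $OPT$, which they may reject, and they never reject when $G\ge OPT$. We have $p_{\min}d_{\min}\le OPT\le 2Nd_{\max}$, where $d_{\min}$ and $d_{\max}$ are the extreme customer–depot distances. Starting from $p_{\min}d_{\min}$ and doubling, we therefore reach an accepted guess $G\le2\,OPT$ in polynomially many runs.

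In Theorem 3 the lists may have any length, and a plan with one or two drivers puts each customer on at most that many lists. After seeing $A$, we give each active customer to one of its vehicles. Each vehicle follows the order of its list and returns to the depot after at most $k$ visits. The value $REOPT_f(A)$ is the minimum of $f$ over the length vectors of all ways to serve $A$ by such trips, with no lists. We read $0/0$ as $1$.

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Let $\mathrm{Top}_j(x)$ be the sum of the $j$ largest entries of $x$. By Fan's dominance theorem [7], if $x,y\ge0$ and $\mathrm{Top}_j(x)\le \mathrm{Top}_j(y)$ for all $j$, then $f(x)\le f(y)$ for every symmetric norm $f$.

For a set $K$ of vehicles, let $\tau(X)=\tau_K(X)$ be the minimum total length of closed tours that start at depots of $K$ and together visit $X$. Inside a distance, $K$ stands for its set of depots. The function $\tau$ is monotone and subadditive, and
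$$\tau(X\cup\{v\})\le\tau(X)+2d(v,X\cup K),\tag{1}$$
$$\sum_{v\in X}d\big(v,(X\setminus\{v\})\cup K\big)\le\tau(X).\tag{2}$$
For (2), charge each customer to the edge leaving it. With a single depot, define the *rings* $R_a=\{v:2^{a-1}<d_v\le2^a\}$ for $a\in\mathbb Z$. Then (see Appendix A)
$$\sum_a\tau(X\cap R_a)\le15\,\tau(X).\tag{3}$$

## 3. An Algorithm for Cutting the Customers into Pieces

The input in this section is a set $K$ of vehicles, a set $U\subseteq V$ with $d(v,K)\le1$ for all $v\in U$, and a number $\lambda\ge0$. The algorithm has three steps.

1. *Radii.* Let a time $t$ increase from $0$. Until it stops, a customer $v\in U$ has weight $p_v2^{\lfloor\lambda t\rfloor}$. It stops at the first $t$ such that $t=d(v,K)$, or the customers of $U$ within distance $t$ of $v$ have total weight at least $1$. This time is its *radius* $r_v\le1$. From then on its weight is $w_v=p_v2^{\lfloor\lambda r_v\rfloor}$.

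2. *Hubs.* The depots of $K$ are *hubs* of radius $0$. Scan $U$ by nondecreasing radius. If some hub is within distance $4r_v$ of $v$, attach $v$ to it. Otherwise make $v$ a hub, attached to itself. Let $Z$ be the set of customers that become hubs. Double and shortcut a minimum forest connecting $Z$ to the depots. This gives one tour per depot, with total length at most $2\tau(Z)$.

3. *Cutting.* For each tour, list the customers attached to its hubs in the order of the hubs, starting at the depot. The *position* of $v$ is the length of the tour up to its hub, plus the sum of $w_ur_u$ over the customers $u$ before $v$ in the list. Customers of one list whose positions have the same integer part form a *piece*, ordered as in the list.

Every radius is an input distance or a multiple of $1/\lambda$. We always use $\lambda=O(1+\log m)$, so the running time is polynomial.

For $\Lambda>0$ define the effective size of $U$ as
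$$\beta_\Lambda(U)=\frac1\Lambda\log E\left[2^{\Lambda\tau(A\cap U)}\right],$$
and let $\beta_0(U)=E[\tau(A\cap U)]$. Let $\rho=\sum_{v\in U}w_vr_v$. The bad day is the random set $B$ that contains each $v\in U$ independently with probability $1-e^{-w_v}$. We begin with two lower bounds on the cost of that day.

**Lemma 3.1.** *We have $\rho\le8E[\tau(B)]$ and $\tau(Z)\le4E[\tau(B)]$. Moreover, $w_vr_v\le2$ for all $v\in U$.*

*Proof.* For $v$ with $r_v>0$, let $N_v=\{u\in U:r_u\le r_v,\ d(u,v)<r_v\}$. This set contains $v$. At a time $t$ just before $r_v$, every $u\in N_v$ is within distance $t$ of $v$ and has weight at least $w_u/2$. Since $v$ has not yet stopped, $w(N_v)\le2$. In particular $w_vr_v\le2$.

Call such a $v$ *isolated* if $B\cap N_v=\{v\}$. This has probability $(e^{w_v}-1)e^{-w(N_v)}\ge w_v/8$. Distinct isolated customers satisfy $d(u,v)\ge\max\{r_u,r_v\}$, and always $d(v,K)\ge r_v$. By (2), the radii of the isolated customers sum to at most $\tau(B)$. Taking expectations gives the first claim.

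If $z'\in Z$ became a hub after the hub $z$, then
$$d(z,z')>4r_{z'}\ge2(r_z+r_{z'}).\tag{4}$$
So the closed balls of radius $r_z$ around the hubs $z\in Z$ are disjoint. Also, no $z\in Z$ stopped by reaching a depot, so each of these balls has weight at least $1$. The set $Z'$ of hubs in $Z$ whose ball meets $B$ therefore contains each $z\in Z$ independently with probability at least $1/2$.

A uniformly random subset of $Z$ has the same distribution as its complement. Subadditivity and monotonicity thus give $\tau(Z)\le2E[\tau(Z')]$. Now choose a point of $B$ in each ball that is hit, take optimal tours through these points, and replace each point by the centre of its ball. By (4), each edge at most doubles in length. Hence $\tau(Z')\le2\tau(B)$. □

The next lemma shows that the bad day is likely enough to be seen by the effective size.

**Lemma 3.2.** *We have $E[\tau(B)]\le2\beta_{16\lambda}(U)$. If $\lambda=0$, then $E[\tau(B)]\le\beta_0(U)$.*

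*Proof.* The second claim follows from $1-e^{-p_v}\le p_v$. Let $\lambda>0$ and $\Lambda=16\lambda$. Write $B=\{v:\nu_v\ge1\}$, where the $\nu_v$ are independent Poisson variables with means $w_v$. With means $p_v$ instead, the resulting set would be stochastically contained in $A\cap U$. The likelihood ratio of the latter distribution to the former is
$$\prod_v e^{w_v-p_v}(p_v/w_v)^{\nu_v}\ \ge\ 2^{-\lambda\sum_v r_v\nu_v}.$$
Using this, then Jensen's inequality, and then Lemma 3.1, we get
$$E\left[2^{\Lambda\tau(A\cap U)}\right]\ge E\left[2^{\Lambda\tau(B)-\lambda\sum_v r_v\nu_v}\right]\ge2^{\Lambda E[\tau(B)]-\lambda\rho}\ge2^{\Lambda E[\tau(B)]/2}.\qquad\square$$

For a piece $P$, let $Y_P=r(A\cap P)$ be the total radius of its active customers.

**Lemma 3.3.** *There are at most $|K|+32\beta_{16\lambda}(U)$ pieces, and every piece $P$ satisfies:*

*(a) $\sum_{v\in P}w_vr_v\le3$;*

*(b) $P$ has diameter at most $9$, and the path through any $X\subseteq P$ in the order of $P$ has length at most $1+8r(X)$;*

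*(c) $\Pr(Y_P\ge9+x)\le2^{-\lambda x}$ for all $x\ge0$.*

*Proof.* There are at most $|K|+2\tau(Z)+\rho\le|K|+16E[\tau(B)]$ pieces, and Lemma 3.2 gives the count.

Positions within a piece differ by less than $1$, and its last customer has $w_vr_v\le2$. This gives (a). The hubs of the piece lie in order on a path of length at most $1$, and each $v$ is within distance $4r_v$ of its hub. This gives (b).

Since $2^y-1\le2y\,2^{\lfloor y\rfloor}$ for $y\ge0$, part (a) yields
$$E[2^{\lambda Y_P}]\le\exp\Big(\sum_{v\in P}p_v(2^{\lambda r_v}-1)\Big)\le e^{6\lambda}\le2^{9\lambda}.$$
Markov's inequality gives (c). □

It remains to bound the effective size when a good solution exists. We first adapt the stopping argument of Hoffmann-Jørgensen [14].

**Lemma 3.4.** *Let $X\subseteq V$ satisfy $d(v,K)\le\theta$ for all $v\in X$. Put $M=\tau(A\cap X)$ and $\delta=\Pr(M>2\theta)$. Then $M\le(4J+2)\theta$ for a random integer $J\ge0$ with $\Pr(J\ge j)\le\delta^j$. If $\delta\le1/4$, then $E[M\,\mathbb 1(M>2\theta)]\le8\theta\delta$.*

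*Proof.* Reveal the customers of $X$ one at a time and collect the active ones in a block. As soon as the value of $\tau$ on the block exceeds $2\theta$, close it and start a new one. Let $J$ be the number of closed blocks. By (1), a closed block has value at most $4\theta$, so $M\le(4J+2)\theta$.

When a block is started, the unrevealed customers are independent of the past. By monotonicity, the block is closed with probability at most $\delta$. Finally, $M>2\theta$ implies $J\ge1$, so the last expectation is at most $6\theta E[J]\le6\theta\delta/(1-\delta)$. □

**Lemma 3.5.** *Let $\Lambda>0$.*

*(a) $\beta_\Lambda(U)\le68\cdot2^{8\Lambda}\beta_0(U)$.*

*(b) Let $U$ be partitioned into $X_1,\dots,X_n$. Put $M_i=\tau(A\cap X_i)$ and $H=\sum_iE[M_i\mathbb 1(M_i>2)]$. Then*
$$\beta_\Lambda(U)\le(2+1/\Lambda)\,n+204\cdot2^{12\Lambda}H.$$

*Proof.* (a) Run the algorithm with $\lambda=0$. By (1), $\tau(A\cap U)\le\tau(Z)+8r(A\cap U)$. Since $r_v\le1$,
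$$\ln E\left[2^{8\Lambda r(A\cap U)}\right]\le\sum_vp_v(2^{8\Lambda r_v}-1)\le8\Lambda\ln2\cdot2^{8\Lambda}\rho.$$
So $\beta_\Lambda(U)\le\tau(Z)+8\cdot2^{8\Lambda}\rho$. Lemmas 3.1 and 3.2 give $\tau(Z)\le4\beta_0(U)$ and $\rho\le8\beta_0(U)$.

(b) By subadditivity and independence, $\beta_\Lambda(U)\le\sum_i\beta_\Lambda(X_i)$. Let $\delta_i=\Pr(M_i>2)$, and let $H_i$ be the $i$th term of $H$. If $\delta_i\le2^{-4\Lambda-1}$, then Lemma 3.4 gives
$$E[2^{\Lambda M_i}]\le2^{2\Lambda}\sum_{j\ge0}(2^{4\Lambda}\delta_i)^j\le2^{2\Lambda+1},$$
so $\beta_\Lambda(X_i)\le2+1/\Lambda$. Otherwise $H_i\ge2\delta_i>2^{-4\Lambda}$. Then $\beta_0(X_i)\le2+H_i\le3\cdot2^{4\Lambda}H_i$, and we apply (a) to $X_i$. □

## 4. A Constant Approximation Algorithm for the Expected $\ell_q$-Norm

In this section there is a single depot. Let $h=\lceil\log m\rceil+1$. For $q>h$ we have $\|x\|_q\le\|x\|_h\le2\|x\|_q$ on $\mathbb R^m$, so we may assume $q\le h$. Put $T=2^{\lfloor h/q\rfloor-1}\ge1$. Then
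$$(2T)^q\le4m\qquad\text{and}\qquad m\le(4T)^q.\tag{5}$$
We scale the distances so that the guess is $G=T/2$. Below, $c_1$ is a sufficiently large integer constant.

1. Let $U_0=\{v:d_v\le1\}$, let $U_a=R_a$ for $1\le a\le\log T$, and let $F=\{v:d_v>T\}$.

2. Cut each $U_a$ into pieces as in Section 3, with distances divided by $2^a$, with $|K|=1$, and with $\lambda=q/192$. Let $n_a$ be the number of pieces.

3. Split each piece into two parts: its customers with $p_v\ge1/k$, and the others. Cut each part, and also $F$, into *batches* of exactly $k$ customers and at most one smaller batch. For a batch $Q$, let $\pi_Q=\min\{1,p(Q)\}$.

4. Reject the guess unless
$$\sum_{v\in F}p_vd_v\le T\qquad\text{and}\qquad\sum_{a\ge0}\ \sum_{\text{batches }Q\subseteq U_a}\left(1+2^{\lfloor(a-1)q\rfloor}\pi_Q\right)\le c_1m.\tag{6}$$

5. There are now $O(m)$ batches. Give at most $k$ customers to each vehicle, so that each batch meets at most two vehicles and each vehicle meets $O(1)$ batches (see Appendix B). A vehicle visits its shares of the batches one after another, keeping the order within each piece.

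**Lemma 4.1.** *If $OPT\le T/2$, the guess is not rejected.*

*Proof.* By Markov's inequality, $\Pr(\|L^*\|_q>2T)\le1/4$. An active customer in $F$ forces this event. So each $v\in F$ is the only active customer of $F$ with probability at least $3p_v/4$. These events are disjoint, and hence
$$OPT\ge\sum_{v\in F}\tfrac34p_v\cdot2d_v.\tag{7}$$
This proves the first condition in (6).

For the second, let $M_i=\tau((A\cap S_i)\setminus F)\le L_i^*$ and $\xi_i=\min\{1,M_i/(2T)\}^q$. The $\xi_i$ are independent, lie in $[0,1]$, and sum to at most $1$ with probability at least $3/4$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\frac3{4e}\le E\left[e^{-\sum_i\xi_i}\right]\le e^{-\sum_iE[\xi_i]/2},$$
so $\sum_iE[\xi_i]\le3$. Let $\psi(x)=x\min\{x,2T\}^{q-1}$. Lemma 3.4 with $\theta=T$ gives
$$E[\psi(M_i)\mathbb 1(M_i>2T)]\le4(2T)^q\Pr(M_i>2T).$$
When $M_i\le2T$ we have $\psi(M_i)=(2T)^q\xi_i$. Together with (5), this yields
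$$\sum_iE[\psi(M_i)]\le4(2T)^q\sum_iE[\xi_i]\le48m.\tag{8}$$

Apply Lemma 3.5(b) to the partition of $U_0$ by the sets $S_i$, with $\Lambda=16\lambda=q/12$. Since $\psi(x)\ge2^{q-1}x$ for $x>2$, inequality (8) gives $2^{12\Lambda}H\le96m$. By Lemma 3.3, $n_0=O(m)$.

For $a\ge1$ let $\mu_a=2^{-a}\sum_iE[\tau(A\cap S_i\cap U_a)]$. If $A\cap S_i\cap U_a\ne\emptyset$, then $\min\{M_i,2T\}\ge2^a$. So (3) and (8) give
$$\sum_{a\ge1}2^{aq}\mu_a\le15\sum_iE[\psi(M_i)]=O(m).\tag{9}$$
With distances divided by $2^a$ we have $\beta_0(U_a)\le\mu_a$. Lemmas 3.3 and 3.5(a) then give $n_a\le1+O(2^q\mu_a)$, and so
$$\sum_{a\ge1}2^{(a-1)q}n_a\le T^q+O\Big(\sum_{a\ge1}2^{aq}\mu_a\Big)=O(m).\tag{10}$$
In particular, the number of batches outside $F$ is at most $N/k+2\sum_an_a=O(m)$. This bounds the terms $1$ in (6), and all terms with $a=0$.

Finally, fix $a\ge1$ and let $\bar p_v=\min\{p_v,1/k\}$. Since $|S_i|\le k$, we have $\bar p(S_i\cap U_a)\le1$. Hence $S_i\cap U_a$ has an active customer with probability at least $\bar p(S_i\cap U_a)/2$, and so $\bar p(U_a)\le2\mu_a$. Every batch satisfies $\pi_Q\le\bar p(Q)$, except possibly the smaller batch of a part with probabilities at least $1/k$. Thus $\sum_{Q\subseteq U_a}\pi_Q\le n_a+2\mu_a$. Now (9) and (10) bound the remaining terms by $O(m)$. □

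**Lemma 4.2.** *If the guess is not rejected, then $E\|L\|_q=O(T)$.*

*Proof.* Let $Q$ be a batch from a piece $P\subseteq U_a$. Let $D_Q$ be the length of the round trip from the depot through $A\cap Q$ in the order of $P$. It is zero if $A\cap Q=\emptyset$, and at most $2^a(3+8r(A\cap Q))$ otherwise.

Conditioned on the first active customer of $Q$, the variable $r(A\cap Q)$ is stochastically at most $1+Y_P$. By Lemma 3.3(c), $Y_P-9$ is stochastically at most an exponential variable with mean $192/(q\ln2)$. The $q$th moment of an exponential variable with mean $1$ is at most $(2q)^q$. Since $\Pr(A\cap Q\ne\emptyset)\le\pi_Q$, we obtain $E[D_Q^q]\le(C2^a)^q\pi_Q$ for an absolute constant $C$. By (6) and (5),
$$\sum_QE[D_Q^q]\le(2C)^q\cdot2c_1m\le2c_1(8CT)^q.$$
Jensen's inequality gives $E\|D\|_q=O(T)$ for the vector $D=(D_Q)$.

By the triangle inequality, $L_i$ is at most the sum of $D_Q$ over the batches outside $F$ that vehicle $i$ meets, plus $2d_v$ for each of its active customers in $F$. Step 5 therefore gives
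$$\|L\|_q\le O(1)\|D\|_q+2\sum_{v\in A\cap F}d_v.$$
The last term has expectation at most $2T$. □

**Theorem 1.** *For a single depot, $m$ vehicles and routes of at most $k$ customers, there is a deterministic $O(1)$-approximation algorithm for the expected $\ell_q$-norm of the route lengths, for any given $1\le q\le\infty$.*

*Proof.* By Lemma 4.1, the first accepted guess satisfies $G\le2\,OPT$. By Lemma 4.2, its solution costs $O(G)$. □

## 5. An Approximation Algorithm for the Expected Makespan with Several Depots

Now $q=\infty$ and the depots are arbitrary. One value of $\lambda$ no longer suffices, because a small isolated group of vehicles may have to accept more risk per vehicle than a large group. As in [11], we let the parameter depend on the number of vehicles that remain. As in [6], we match pieces to nearby depots.

Scale the distances so that $G=1/2$. A piece and a vehicle are *adjacent* if the depot of the vehicle is within distance $1$ of some customer of the piece. Let $c_2$ be a sufficiently large integer constant.

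Initially, $K$ is the set of all vehicles and $U=\{v:d(v,K)\le1\}$. While $U\ne\emptyset$, we perform the following round.

1. Let $n=|K|$ and $h=\lceil\log n\rceil+1$. Cut $U$ into pieces with $\lambda=h/192$. Reject if there are more than $c_2n$ pieces.

2. Assign as many pieces as possible to adjacent vehicles, with at most $2c_2$ pieces per vehicle. Let $\mathcal X$ consist of the unassigned pieces and all pieces reachable from them by alternating paths.

3. The pieces outside $\mathcal X$ become *final*, and the vehicle assigned to such a piece is its *home*. Replace $U$ by the union of $\mathcal X$, and $K$ by the set of vehicles adjacent to $\mathcal X$.

In every round, each $v\in U$ has $d(v,K)\le1$, and $K$ contains all vehicles with a depot within distance $1$ of $v$. Since there is no augmenting path, each vehicle adjacent to $\mathcal X$ holds exactly $2c_2$ pieces, all from $\mathcal X$. So $|K|$ at least halves in each round. A vehicle receives final pieces only in the round in which it leaves $K$, and hence it is the home of at most $2c_2$ pieces.

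We then restore the capacities, using the forest rounding of Lenstra et al. [20].

4. Let the cost of giving customer $v$ to vehicle $i$ be zero if $v$ lies in a final piece adjacent to $i$, and $p_vd(v,s_i)$ otherwise. Find a cheapest assignment of $V$ with at most $k$ customers per vehicle. Reject if it costs more than $1$. Customers of positive cost keep their vehicles.

5. Let $y(P,i)$ be the number of zero-cost customers of piece $P$ given to vehicle $i$. Shift customers around cycles in the support of $y$, preserving all row and column sums, until the support is a forest. Root each tree at a vehicle. Whenever a piece gives at most $\varepsilon k/(2c_2)$ customers to its parent, move these customers to the home of the piece.

Each vehicle visits its shares of the pieces one after another, each in the order of its piece, and then its customers of positive cost.

**Lemma 5.1.** *If $OPT\le1/2$, the guess is not rejected.*

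*Proof.* We have $\Pr(\|L^*\|_\infty>2)\le1/4$. Let $F=\bigcup_i\{v\in S_i:d(v,s_i)>1\}$. In any round, $U$ is partitioned into $U\cap F$ and the $n$ sets $(U\cap S_i)\setminus F$ with $i\in K$.

For each of these $n+1$ sets $X$, the event $\tau_K(A\cap X)>2$ implies $\|L^*\|_\infty>2$. Each such event thus has probability at most $1/4$. They are independent, so their probabilities sum to at most $\ln(4/3)$. By Lemma 3.4, this partition has $H\le3$. Lemma 3.5(b) gives
$$\beta_{h/12}(U)\le14(n+1)+612\cdot2^h=O(n).$$
By Lemma 3.3, Step 1 does not reject.

In Step 4, the assignment $S_1,\dots,S_m$ is feasible and has positive cost only on $F$. By the argument for (7), this cost is at most $\frac23OPT<1$. □

**Lemma 5.2.** *If the guess is not rejected, every vehicle has at most $(1+\varepsilon)k$ customers, and $E\|L\|_\infty=O(1/\varepsilon)$.*

*Proof.* In Step 5 a vehicle gains at most $2c_2\cdot\varepsilon k/(2c_2)=\varepsilon k$ customers. Afterwards its zero-cost customers come from at most one parent piece, $2c_2/\varepsilon$ child pieces, and $2c_2$ pieces whose home it is. All these pieces are adjacent to it. By Lemma 3.3(b), a round trip through active customers of an adjacent piece $P$ has length at most $21+8Y_P$. By Step 4, separate round trips to all active customers of positive cost have expected total length at most $2$. Thus
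$$E\|L\|_\infty\le O(1/\varepsilon)\left(21+8E\big[\max_PY_P\big]\right)+2.$$

For a piece from a round with $n$ vehicles, Lemma 3.3(c) gives
$$E[(Y_P-393)^+]\le\frac{2^{-2h}}{\lambda\ln2}\le\frac{70}{n^2}.$$
The round has at most $c_2n$ pieces. Since $n$ at least halves, the values $1/n$ sum to at most $2$ over all rounds. Hence $E[\max_PY_P]\le393+140c_2$. □

**Theorem 2.** *For $m$ vehicles with arbitrary depots and $0<\varepsilon\le1$, there is a deterministic algorithm that finds routes of at most $(1+\varepsilon)k$ customers whose expected makespan is $O(1/\varepsilon)$ times the optimum for capacity $k$.*

*Proof.* By Lemma 5.1 the first accepted guess is at most $2\,OPT$, and Lemma 5.2 applies to it. □

Taking $k=N$ and $\varepsilon=1$ gives the following.

**Corollary 5.3.** *Without capacities, the expected makespan has a deterministic $O(1)$-approximation for arbitrary depots and arbitrary independent probabilities.*

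## 6. A Constant Factor against Re-optimization with Two Drivers

We return to a single depot and allow restocking. We first remove the capacity by tour partitioning [2, 13]. For $u\ne v$ define
$$d'(u,v)=d(u,v)+(d_u+d_v)/k,$$
where $d_s=0$. This is a metric, and the $d'$-length of a tour through $X$ is its $d$-length plus $\frac2k\sum_{v\in X}d_v$.

A return to the depot after visiting $v$ adds at most $2d_v$. So for the best of the $k$ offsets, returning after every $k$th customer gives trips whose total $d$-length is at most the $d'$-length of the tour. Conversely, a trip with at most $k$ customers has length at least $2/k$ times the sum of their distances $d_v$. Hence trips of total length $x$ shortcut to a tour of $d'$-length at most $2x$. At the loss of a factor $2$, we may therefore replace $d$ by $d'$ and ignore the capacity.

*The plan.* Cut each nonempty ring $R_a$ into $n_a$ pieces, with distances divided by $2^a$, with $|K|=1$, and with $\lambda=0$. Give each piece a *primary* vehicle, so that no vehicle gets more than $g_a=\lceil n_a/m\rceil$ pieces of the ring. Give each customer an independent, uniformly random *backup* vehicle. A vehicle lists all customers for which it is primary or backup, piece by piece and in the order of each piece.

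*The daily rule.* Sort a piece $P$ by nonincreasing radius, and let
$$b_P=\max_Q\big\lceil|A\cap Q|-2p(Q)\big\rceil,$$
where $Q$ ranges over the prefixes of this order, including the empty one. The first $b_P$ active customers in this order *overflow*. The other active customers form the *core* of $P$ and go to the primary vehicle.

In each ring, use a maximum flow to give as many overflowing customers as possible to their primary or backup vehicle, with at most $7g_a$ per vehicle. Any that remain go to their primary vehicle.

With one driver there are no backups, and all customers go to their primary vehicle. Let $\gamma=1$ for two drivers. For one driver, let $\gamma$ be the least integer $\gamma\ge3$ with $\gamma^\gamma\ge m$, so that $\gamma=O(\log m/\log\log m)$.

We express both the lower and the upper bound in terms of
$$y_a=2^{-a}\tau(A\cap R_a)\qquad\text{and}\qquad\varphi_j(y)=\min\{j,y\}+jy/m,\quad 1\le j\le m.$$

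**Lemma 6.1.** *If $x$ is the length vector of any $m$ tours serving $A$, then $\sum_a2^a\varphi_j(y_a)\le32\,\mathrm{Top}_j(x)$ for all $j$.*

*Proof.* By (3),
$$\frac jm\sum_a2^ay_a\le15\,\frac jm\sum_ix_i\le15\,\mathrm{Top}_j(x).$$
Let $t$ be the $j$th largest entry of $x$. The rings with $2^a\ge t$ are served by tours longer than $t$, and there are fewer than $j$ such tours. By (3) again, the sum of $2^ay_a$ over these rings is at most $15\,\mathrm{Top}_j(x)$. The sum of $2^aj$ over the other rings is at most $2tj\le2\,\mathrm{Top}_j(x)$. □

Let $W_i^a$ be the sum of $3+8r(X)$ over the nonempty shares $X$ that vehicle $i$ serves from the pieces of $R_a$. By Lemma 3.3(b), $L_i\le\sum_a2^aW_i^a$.

**Lemma 6.2.** *There is a random variable $\Delta_a\ge0$, depending only on the activations and backups in $R_a$, such that*
$$\mathrm{Top}_j(W^a)\le O(\gamma)\big(\varphi_j(y_a)+\Delta_a\big)\quad\text{for all }j.$$
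*It is zero when $A\cap R_a=\emptyset$, and $E[\Delta_a]=O(1)\cdot\Pr(A\cap R_a\ne\emptyset)$.*

*Proof.* We drop the index $a$.

*Total work.* The core of $P$ has at most $2p(Q)$ customers in each prefix $Q$. Integrate this over the prefixes $\{v\in P:r_v>t\}$ for $0\le t\le1$. It follows that the core has total radius at most $2\sum_{v\in P}p_vr_v\le6$. So each core and each overflowing customer adds at most $51$ to the work of its vehicle.

Since $1+(e-1)p_v\le e^{2p_v}$, the process $e^{|A\cap Q|-2p(Q)}$ is a nonnegative supermartingale along the prefixes, starting at $1$. The maximal inequality gives $\Pr(b_P\ge t)\le e^{-(t-1)}$ for integers $t\ge1$. Hence
$$E[2^{b_P}]\le1+\sum_{t\ge1}(2/e)^{t-1}\le8.\tag{11}$$
The $b_P$ are independent. So $\xi=(\sum_Pb_P-3n)^+$ satisfies $\Pr(\xi\ge t)\le2^{-t}$, and $E[\xi]\le1$. We conclude that
$$\sum_iW_i\le204n+51\xi.\tag{12}$$

*Balance.* We claim that there is a random variable $\sigma\ge0$ with $E[\sigma]\le1$ and
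$$\mathrm{Top}_j(W)\le408\gamma gj+51\sigma\quad\text{for all }j.\tag{13}$$

With two drivers, let $\sigma$ be the number of overflowing customers that the flow leaves unassigned. Apart from these, a vehicle has at most $g$ cores and $7g$ overflowing customers, so (13) holds.

We bound $\sigma$ by the usual counting argument for two random choices (see [23]). For a set $I$ of vehicles, let $u(I)$ be the number of overflowing customers whose primary and backup both lie in $I$. By the max-flow min-cut theorem, $\sigma=\max_I(u(I)-7g|I|)$.

Let $|I|=l\ge1$ and $\theta=1+m/l\ge2$. Given $A$, each overflowing customer with primary in $I$ contributes a factor $1+(\theta-1)l/m=2$ to the expectation of $\theta^{u(I)}$. At most $gl$ pieces have their primary in $I$, so (11) gives $E[\theta^{u(I)}]\le8^{gl}\le\theta^{3gl}$. Therefore
$$\Pr\big(u(I)\ge7gl+t\big)\le\theta^{-4l}\,2^{-t}.$$
There are at most $(em/l)^l\le\theta^{3l}$ sets of size $l$. Thus $\Pr(\sigma\ge t)\le\sum_{l\ge1}2^{-l}2^{-t}\le2^{-t}$ for integers $t\ge1$, and $E[\sigma]\le1$.

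With one driver, let $Y_i$ be the sum of $Y_P$ over the pieces of vehicle $i$, so that $W_i\le3g+8Y_i$. Lemma 3.3(a) gives $E[\gamma^{Y_i}]\le e^{3g(\gamma-1)}\le\gamma^{3g\gamma}$. Hence
$$\Pr(Y_i\ge4g\gamma+t)\le\gamma^{-\gamma-t}\le e^{-t}/m\qquad\text{for }t\ge0.$$
So $\sigma=\sum_i(Y_i-4g\gamma)^+$ has $E[\sigma]\le1$ and satisfies (13).

*Comparison with the actual day.* Let $\mu=E[y]$, and let $y^{(v)}$ be the value of $y$ when $v$ is made inactive. Since $y^{(v)}$ does not depend on the activation of $v$, the Efron–Stein inequality [4, Theorem 3.1] states that $\mathrm{Var}(y)\le\sum_vE[(y-y^{(v)})^2]$. By (1), each difference lies in $[0,2]$. By (1) and (2), the differences sum to at most $2y$. So $\mathrm{Var}(y)\le4\mu$.

As $(\mu/2-y)^+\le(y-\mu)^2/(2\mu)$, the variable $\eta=1+64(\mu/2-y)^+$ has $E[\eta]\le129$. Lemma 3.3 gives $n\le1+32\mu\le64y+\eta$. Therefore
$$\min\{n,gj\}\le\varphi_j(n)\le64\varphi_j(y)+2\eta.$$
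Together with (12) and (13), this gives $\mathrm{Top}_j(W)\le O(\gamma)(\varphi_j(y)+\xi+\sigma+\eta)$.

We also have $\sum_iW_i\le11|A\cap R|$. So we may take $\Delta=\min\{\xi+\sigma+\eta,\ |A\cap R|\}$. Then
$$E[\Delta]\le\min\{131,p(R)\}\le262\Pr(A\cap R\ne\emptyset).\qquad\square$$

**Theorem 3.** *Suppose there is a single depot and each vehicle may make several trips, each serving at most $k$ customers. There is a randomized plan with two drivers per customer such that*
$$E\left[\sup_f \frac{f(L)}{REOPT_f(A)}\right]=O(1)\qquad\text{and}\qquad E[f(L)]=O(1)\cdot E[REOPT_f(A)]\ \text{ for all } f,$$
*where $f$ ranges over the symmetric norms. With one driver per customer, the same holds with $O(\log m/\log\log m)$ in place of $O(1)$.*

*Proof.* If $A=\emptyset$, all lengths are zero. Otherwise let $a^*$ be the index of the outermost ring with an active customer, and let $\Delta=\sum_a2^a\Delta_a$. The rings are independent, so Lemma 6.2 gives
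$$E[\Delta\mid a^*]=O(1)\sum_{a\le a^*}2^a=O(2^{a^*}).\tag{14}$$

Let $x$ attain $REOPT_f(A)$, with its entries in nonincreasing order, and let $e_1=(1,0,\dots,0)$. By Lemmas 6.1 and 6.2, $\mathrm{Top}_j(L)\le O(\gamma)\,\mathrm{Top}_j(x+\Delta e_1)$ for all $j$. Fan's theorem gives
$$f(L)\le O(\gamma)\big(REOPT_f(A)+\Delta f(e_1)\big).\tag{15}$$
Some tour visits ring $a^*$, so $REOPT_f(A)\ge2^{a^*}f(e_1)$. The ratio is therefore at most $O(\gamma)(1+\Delta/2^{a^*})$ for all $f$ at once, and (14) proves the first claim. By (14) we also have $E[\Delta]f(e_1)=O(1)\cdot E[REOPT_f(A)]$. Taking expectations in (15) proves the second. □

We end with the lower bounds. Part (a) is essentially the known adaptivity gap of stochastic load balancing (see [11]).

**Proposition 6.3.** *For infinitely many $m$, there are instances in which re-optimization has expected makespan $O(1)$ and every plan has expected makespan $\Omega(\log m/\log\log m)$, in each of the following cases: (a) a single depot and one driver per customer; (b) several depots and two drivers per customer.*

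*Proof.* (a) Let $j$ be the largest even integer with $2j^{1+j/2}\le m$. Take a star with unit edges, the depot at the centre, and $mj$ leaves of probability $1/j$. Re-optimization has makespan $2\lceil|A|/m\rceil$, with expectation at most $4$.

A vehicle with at least $j^2$ customers has expected length at least $2j$. If there is none, then at least $m/(2j)\ge j^{j/2}$ vehicles have at least $j/2$ customers. Each of them independently has length at least $j$ with probability at least $j^{-j/2}$. So the makespan is at least $j$ with probability at least $1-1/e$.

(b) Take $2^g$ stars with unit edges whose centres are at mutual distance $g$. Each star has $g$ vehicles at its centre and $g^3$ leaves of probability $g^{-2}$, so $m=g2^g$. The number $X$ of active leaves in a star satisfies $E[2^X]\le e^g$. The expected maximum of $X$ over the stars is thus at most $\log(2^ge^g)\le3g$, and re-optimization has expected makespan at most $8$.

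In any plan, each star has $g$ customers whose drivers from that star all belong to one pair of vehicles. Fix $j=\lfloor g/(2\log g)\rfloor$ of these customers. They are all active with probability $g^{-2j}\ge2^{-g}$, so this happens in some star with probability at least $1-1/e$. Then either one vehicle of the pair serves at least $j/2$ of them, or a vehicle comes from another star. In both cases the makespan is at least $j$. □

## 7. Conclusion

For independent activations and a single depot, fixed routes of bounded size can be approximated within one constant for every $\ell_q$-norm. For the makespan this extends to several depots, with a small excess over the capacity. With a single depot and restocking, one driver per customer costs a factor $\Theta(\log m/\log\log m)$ in the worst case against re-optimization, and a second driver reduces this to a constant for all symmetric norms.

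We do not know whether the excess in Theorem 2 can be avoided, or whether Theorem 1 extends to every symmetric norm. It would also be valuable to obtain constants of practical size.

## Appendix A. Proof that $\sum_a\tau(X\cap R_a)\le15\,\tau(X)$

Parametrize an optimal tour of $X$ by length. Define a function $\phi$ on it by $\phi=d_v$ at each customer $v$, by $\phi=0$ at the depot, and by linear interpolation along the edges. By the triangle inequality, $\phi$ is $1$-Lipschitz.

Fix $a$, and consider the maximal open intervals on which $2^{a-2}<\phi<2^{a+1}$. Each customer of $X\cap R_a$ lies in such an interval, and that interval extends at least $2^{a-2}$ to both sides of the customer. Its length $l$ is thus at least $2^{a-1}$. A round trip from the depot through the customers of $R_a$ in this interval has length at most $l+2^{a+1}\le5l$. Each point of the tour lies in such an interval for at most three values of $a$. Summing over all intervals and all $a$ gives the claim.

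## Appendix B. Proof that the batches can be packed

Suppose there are at most $(b-1)m$ batches for an integer $b$, each of size at most $k$, and of total size at most $mk$. Add batches of dummy customers and empty batches so that there are exactly $bm$ batches, each of size at most $k$, with total size $mk$.

We order the batches so that the first $j$ have total size within $k$ of $jk/b$, for every $j$. If the current total is at least $jk/b$, some remaining batch has size at most $k/b$, and we take it next. Otherwise some remaining batch has size at least $k/b$, and we take that one. Both choices preserve the invariant.

Concatenate the batches in this order, and give each vehicle $k$ consecutive positions. Every batch then meets at most two vehicles. Any $l$ consecutive batches have total size at least $lk/b-2k$. So at most $3b$ batches lie entirely within the positions of one vehicle, and each vehicle meets at most $3b+2$ batches. Finally, delete the dummy customers.
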